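# Membership Inference Security of the Calibration Set in Post-Training Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantizers such as GPTQ round a layer by minimizing a reconstruction loss on calibration data. The unquantized minimizer of this loss is the original layer, which reveals nothing about these data, so any leakage is created by quantization itself. We determine this leakage for an $m\times d$ layer with generic weights and $n$ Gaussian calibration inputs, where $d\ll n\ll d^2$. The Membership Inference Security (MIS) of GPTQ is asymptotically that of a test between $\mathcal N(0,1)$ and $\mathcal N(\mu_n,1)$, where $\mu_n$ is an explicit function of the Cholesky pivots of the input covariance. The calibration set is fully exposed when $n\ll dm^{2/3}$ and secure when $n\gg dm^{2/3}$. We obtain the corresponding result for exact empirical risk minimization over the grid when the covariance is diagonal, and for attackers who know part of the calibration set. Thresholding the loss already fails when $n\gg d\sqrt m$. A small amount of rounding noise lowers the true threshold to this smaller order.

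## 1 INTRODUCTION

Quantization is often expected to improve privacy, since a function of a trained model cannot reveal more than the model does. Aubinais et al. (2026) study this effect for procedures that minimize an empirical loss over a discrete set of parameters. They bound the success of every Membership Inference Attack (MIA) and derive from the bound an attack-free indicator of security.

In post-training quantization, a discrete minimization of this kind does take place, but on a second dataset. Given a layer $W$ and calibration inputs $x_1,\dots,x_n$, methods such as GPTQ (Frantar et al., 2023) seek a grid point $Q$ that makes $\sum_l\|(W-Q)x_l\|^2$ small. The layer may be public while the inputs are private. Without the grid, the minimizer is $W$ and the inputs are perfectly protected. With the grid, they influence the rounding decisions.

In this paper, we ask how much these decisions reveal. The answer is governed by the small fraction of weights that lie close to a rounding boundary, each of which discloses about one bit on the empirical covariance.

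### 1.1 Our contributions

- We obtain the exact asymptotic MIS of the calibration set of GPTQ (Theorem 3.2). It depends only on the indicator
$$\mu_n^2=\frac{c_0\,m}{\sqrt{12}\,n^{3/2}}\sum_{i=1}^d\frac{\sqrt{\tau_1^2+\dots+\tau_{i-1}^2}}{\tau_i},\qquad c_0\approx1.806,$$
where $\tau_i$ are the Cholesky pivots of the input covariance. The theorem also covers exact minimization over the grid for diagonal covariances, and attackers who know a fraction of the records.
- We give an efficient attack that attains this value.
- We show that thresholding the loss fails throughout the range $d\sqrt m\ll n\ll dm^{2/3}$, where membership can be inferred almost perfectly. Noisy rounding secures this range at an arbitrarily small relative cost in loss (Theorem 4.1).

### 1.2 Related work

**Quantization and privacy.** The MIS was introduced by Aubinais et al. (2023). The bound of Aubinais et al. (2026) is one-sided and concerns the regime in which a single quantized model is selected with probability tending to one. Our transition occurs far outside that regime (Section 3.2). Empirical evaluations such as Zhang et al. (2025) attack the training set of the original model. Closest to our question, arXiv:2612.45198 attacks the calibration set of a compression method that removes neurons and refits by least squares, using a reconstruction score. We claim no priority for the observation that calibration data can leak. We know of no earlier determination of the optimal attack, or of the security threshold, for a calibrated quantizer.

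**Analyses of GPTQ.** We use the triangular form of GPTQ due to Chee et al. (2023). George and Saab (2026) bound its error outside the calibration set. GPTQ is also Babai's nearest plane algorithm (Chen et al., 2025; Birnick, 2025). Nguyen and Regev (2006) showed that the errors of deterministic lattice rounding disclose a secret basis, and Gentry et al. (2008) prevented this by randomizing the rounding. Our attack and defense are statistical counterparts of these ideas.

**Optimal attacks.** Gaussian limits for membership tests on empirical means go back to Sankararaman et al. (2009). To prove optimality, we borrow the area-theorem argument of coding theory (Méasson et al., 2008). We bound from below the information available to an attacker who knows $k$ records, and find that these bounds sum over $k$ to an upper bound on the entropy of $Q$. All of them must therefore be tight.

## 2 BACKGROUND AND NOTATIONS

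### 2.1 Notations

The layer is $W\in\mathbb R^{m\times d}$, measured in grid steps. The inputs $x_0,x_1,\dots,x_n$ are i.i.d. with second-moment matrix $\Sigma\succ0$, and $x_0$ is not used for calibration. The loss is $\ell(Q,x)=\|(W-Q)x\|^2$. We write
$$\Sigma=T^\top T,\qquad \frac1n\sum_{l=1}^nx_lx_l^\top=\hat T^\top\hat T,$$
with $T,\hat T$ lower triangular with positive diagonals. We set $\tau_i=T_{ii}$ and $D=\operatorname{diag}(\tau_i)$.

The nearest integer to $y$ is $\lfloor y\rceil$. The variable $\mathsf N$ is standard normal, with density $\varphi$ and distribution function $\Phi$. Entropy $H$ and mutual information $I$ are in nats.

### 2.2 Membership inference security

An attacker who knows $k$ records observes $\mathcal O_k=(W,Q,x_1,\dots,x_k)$ and knows $\Sigma$. Let $P_1$ be the law of $(\mathcal O_k,x_{k+1})$ and $P_0$ that of $(\mathcal O_k,x_0)$. An MIA is a test of $P_1$ against $P_0$, with true and false positive rates TPR and FPR.

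**Definition 2.1 (MIS).** For a fixed weight $\gamma>0$,
$$\mathrm{MIS}_{n,k}=\inf_{\text{MIA}}\frac{\gamma\,\mathrm{FPR}+1-\mathrm{TPR}}{\min(1,\gamma)}=\frac{\int\min(\gamma\,dP_0,dP_1)}{\min(1,\gamma)}.$$

For $k=0$, this is the MIS of Aubinais et al. (2023), averaged over $W$. It equals $1$ when no attack beats a constant guess and $0$ when a perfect attack exists. For the pair $\mathcal N(0,1)$, $\mathcal N(\mu,1)$, the same expression equals
$$G_\gamma(\mu)=\frac{\mathbb E\min(\gamma,e^{\mu\mathsf N-\mu^2/2})}{\min(1,\gamma)}.$$
In particular, $G_1(\mu)=2\Phi(-\mu/2)$.

## 3 ATTACK-FREE MIS EVALUATION FOR CALIBRATED QUANTIZERS

### 3.1 Calibrated quantization

We consider two procedures. Both treat each row $w$ of $W$ separately and return a row $q\in\mathbb Z^d$.

**GPTQ** computes, for $i=1,\dots,d$,
$$q_i=\Big\lfloor w_i+\sum_{j<i}\frac{\hat T_{ij}}{\hat T_{ii}}(w_j-q_j)\Big\rceil.\tag{1}$$
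For this procedure we set $J_i=\{j:j<i\}$.

**ERM** returns the minimizer of $\sum_{l=1}^n\ell(Q,x_l)$ over $\mathbb Z^{m\times d}$. For this procedure we set $J_i=\{j:j\ne i\}$.

### 3.2 Asymptotic theorem and the calibration indicator

We let $m$, $d$ and $\Sigma$ depend on $n$, under the following assumptions.

**(A1)** The inputs are $\mathcal N(0,\Sigma)$, and $\max_i\tau_i/\min_i\tau_i\le L$ for a constant $L$. For ERM, $\Sigma$ is diagonal.

**(A2)** $W$ is independent of the inputs, and its entries are i.i.d. uniform modulo $1$.

**(A3)** $d/n\to0$ and $n/d^2\to0$.

For GPTQ, (A1) holds for every covariance with bounded condition number. Assumption (A2) is the usual high-resolution model. It holds exactly for any fixed layer if the grid of each weight receives an independent, public, uniform shift.

**Definition 3.1 (Calibration indicator).** Let
$$\rho_i^2=\frac1{12}\sum_{j\in J_i}\tau_j^2,\qquad s_i=\frac{\rho_i}{\tau_i\sqrt n},\qquad \mu_n^2=\frac{c_0m}{n}\sum_{i=1}^ds_i,\qquad c_0=2\int_{\mathbb R}\frac{\varphi^2}{\Phi}.$$

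Here $s_i$ is the typical distance by which the calibration sample moves a weight of column $i$ before it is rounded.

**Theorem 3.2.** *Under (A1)–(A3), for either procedure and for all fixed $\gamma>0$ and $t\in[0,1)$,*
$$\mathrm{MIS}_{n,\lfloor tn\rfloor}-G_\gamma\big((1-t)^{-1/4}\mu_n\big)\longrightarrow0.$$

Since $\mu_n^2\asymp m(d/n)^{3/2}$, the MIS tends to $0$ if $n\ll dm^{2/3}$ and to $1$ if $n\gg dm^{2/3}$. For $\Sigma=I$,
$$\mu_n^2\sim\frac{c_0}{3\sqrt3}\,m\Big(\frac dn\Big)^{3/2}\ \text{ for GPTQ},\qquad \mu_n^2\sim\frac{c_0}{2\sqrt3}\,m\Big(\frac dn\Big)^{3/2}\ \text{ for ERM}.$$
The grid step does not appear. As an illustration, take $m=d=4096$ and $n=128\times2048$, the calibration size of Frantar et al. (2023). The GPTQ formula gives $\mu_n\approx1.67$ and $G_1(\mu_n)\approx0.40$. These are values of the limiting formula, not measurements.

The upper limit in (A3) marks a real change of regime. When $n\gg d^2$, the MIS with $k=0$ tends to $1$ for every $m$ (Appendix C).

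The indicator $r$ of Aubinais et al. (2026) does not detect the transition. It is half the smallest ratio, over competitors of the population minimizer, of the squared loss gap to the variance of the loss difference. Their bound decays at exponential rate $nr$.

For ERM with $\min_i\tau_i=1$, the population minimizer is $\lfloor W\rceil$. Rounding the weight closest to a half-integer the other way gives a gap $O_P(1/(md))$ and a variance of order at least $d$. Thus $r=O_P(m^{-2}d^{-3})$, and $nr\to0$ in probability on both sides of the transition. There is no contradiction, since their assumption on the loss gaps fails here.

### 3.3 The optimal attack

Fix $K\ge2$ and let $\psi_K=\mathbf 1_{[-K,K]}\,\varphi/(1-\Phi)$. Put $z_l=T^{-\top}x_l$, $n'=n-k$ and $s_i'=s_i\sqrt{n'/n}$. Define $\Gamma_{ij}=\frac1n\sum_{l\le k}z_{li}z_{lj}$ for $j\in J_i$, and $\Gamma_{ij}=0$ otherwise. For each row $(w,q)$, proceed as follows.

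1. For GPTQ, set $v=T(w-q)$ and $y_i=w_i+\sum_{j<i}(T_{ij}/\tau_i)(w_j-q_j)$. For ERM, set $v=D(w-\lfloor w\rceil)$ and $y_i=w_i$.
2. Compute the residuals $e_i=y_i+\hat\xi_i-q_i$, where $\hat\xi=D^{-1}\Gamma v$.
3. Set $A_i=0$ for $i\le d/K$. For $i>d/K$, set
$$A_i=\psi_K\Big(\frac{-e_i-1/2}{s_i'}\Big)-\psi_K\Big(\frac{e_i-1/2}{s_i'}\Big).$$
4. Form the matrix $X$ with $X_{ij}=A_iv_j/\rho_i$ for $i>d/K$ and $j\in J_i$, and zeros elsewhere.

With $X^{(r)}$ the matrix obtained from row $r$, the score of a candidate $x=T^\top z$ is
$$S=z^\top Mz,\qquad M=\frac1{2\sqrt{n'}}\sum_{r=1}^m\big(X^{(r)}+X^{(r)\top}\big).$$
The attack uses $A_i$ only where the residual is close to $\pm1/2$. When $\mu_n$ has a finite positive limit and $K\to\infty$ slowly enough, thresholding $S$ attains the limit in Theorem 3.2.

## 4 LOSS-BASED ATTACKS AND A DEFENSE

Let $\mathrm{GPTQ}_\sigma$ be the procedure (1) with a fresh secret $\mathcal N(0,\sigma^2)$ variable added inside each rounding. A *loss attack* declares $x$ a member when $\ell(Q,x)$ lies in an interval that may depend on $x$ and $\Sigma$. The interval may not depend on $W$, so reference models calibrated from the same layer are not covered.

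**Theorem 4.1.** *Assume (A1)–(A3) and $m\to\infty$. Fix $\sigma\ge0$ and consider $\mathrm{GPTQ}_\sigma$.*

1. *If $n\ll d\sqrt m$, some loss attack has $\mathrm{TPR}\to1$ and $\mathrm{FPR}\to0$.*
2. *If $n\gg d\sqrt m$, then $\mathrm{TPR}-\mathrm{FPR}\to0$ uniformly over loss attacks.*
3. *If $n\gg d\sqrt m$ and $\sigma>0$, then $\mathrm{MIS}_{n,0}\to1$.*

*The expected loss $\mathbb E\,\ell(Q,x_0)$ is $1+12\sigma^2$ times that of GPTQ.*

For a square layer, an audit based on the loss alone thus reports security once $n\gg d^{3/2}$, although GPTQ requires $n\gg d^{5/3}$. Any fixed amount of noise closes this gap.

## 5 CONCLUSION, LIMITATIONS AND PERSPECTIVES

We have determined how much calibrated rounding reveals about its calibration set, through an indicator computed from the layer dimensions, the sample size and the Cholesky pivots.

Our results are asymptotic, and we report no experiments. They concern one layer with independent Gaussian inputs of known covariance, without clipping or damping. Exact minimization is treated only for diagonal covariances, and the boundary regimes $n\asymp d$ and $n\asymp d^2$ remain open. In language models, one document contributes many dependent inputs to many layers. Extending the indicator to that setting is a natural next step.

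## References

- E. Aubinais, P. Formont, P. Piantanida, E. Gassiat (2026). An indicator of membership inference security in post-training quantized models. *AISTATS*. arXiv:2502.06567.
- E. Aubinais, E. Gassiat, P. Piantanida (2023). Fundamental limits of membership inference attacks on machine learning models. arXiv:2310.13786.
- J. Birnick (2025). The lattice geometry of neural network quantization. arXiv:2508.01077.
- J. Chee, Y. Cai, V. Kuleshov, C. De Sa (2023). QuIP: 2-bit quantization of large language models with guarantees. *NeurIPS*.
- J. Chen et al. (2025). The geometry of LLM quantization: GPTQ as Babai's nearest plane algorithm. arXiv:2507.18553.
- P. Diaconis, D. Freedman (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré* 23.
- E. Frantar, S. Ashkboos, T. Hoefler, D. Alistarh (2023). GPTQ: Accurate post-training quantization for generative pre-trained transformers. *ICLR*.
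- C. Gentry, C. Peikert, V. Vaikuntanathan (2008). Trapdoors for hard lattices and new cryptographic constructions. *STOC*.
- E. George, R. Saab (2026). Generalization behavior of OPTQ and the role of regularization. arXiv:2609.31560.
- C. Méasson, A. Montanari, R. Urbanke (2008). Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inf. Theory* 54.
- R. Muirhead (1982). *Aspects of Multivariate Statistical Theory*. Wiley.
- P. Nguyen, O. Regev (2006). Learning a parallelepiped: cryptanalysis of GGH and NTRU signatures. *Eurocrypt*.
- S. Sankararaman, G. Obozinski, M. Jordan, E. Halperin (2009). Genomic privacy and limits of individual detection in a pool. *Nature Genetics* 41.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- C. Zhang et al. (2025). Bits for privacy: evaluating post-training quantization via membership inference. arXiv:2512.15335.
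- What a compressed model reveals about its owner's private data. arXiv:2612.45198.

# Supplementary Materials

## A Representation of the two procedures

Write $\varepsilon=\sqrt{d/n}$. By (A3), $\varepsilon\to0$ and $\varepsilon^2d\to\infty$. We rescale so that $1\le\tau_i\le L$. Both procedures commute with integer translations, so we take the entries of $W$ uniform on $[-1/2,1/2)$. Constants $c,C>0$ may depend on the fixed parameters, including $K$, but not on $n$. For matrices, $\|\cdot\|$ is the operator norm.

Let $Z$ be the $n\times d$ standard Gaussian matrix with rows $z_1,\dots,z_n$ and columns $Z_i$. We use Bartlett's decomposition $Z=\Omega R$ (Muirhead, 1982, Section 3.2), with the columns orthogonalized from last to first. The matrix $\Omega$ is uniform among matrices with orthonormal columns and is independent of $R$. The matrix $R$ is lower triangular with independent entries, $R_{ij}\sim\mathcal N(0,1)$ for $j<i$ and $R_{ii}^2\sim\chi^2_{n-d+i}$.

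For GPTQ, let $Z_i^*=R_{ii}\Omega_i$ and $\nu_i=n-d+i$. For ERM, let $Z_i^*=Z_i$ and $\nu_i=n$. In both cases, $\|Z_i^*\|^2\sim\chi^2_{\nu_i}$, and $(Z_i,Z_i^*)$ is independent of $(Z_j)_{j\in J_i}$. For a single row, with $v$ and $y$ as in Section 3.3, define
$$\beta_{ij}=\frac{\langle Z_i^*,Z_j\rangle}{\|Z_i^*\|^2}\mathbf 1_{j\in J_i},\qquad \xi=D^{-1}\beta v,\qquad q_i^\circ=\lfloor y_i+\xi_i\rceil,\qquad \mathcal F_i=\sigma(Z,w_{J_i}).$$
For GPTQ, $\beta_{ij}=R_{ij}/R_{ii}$ for $j<i$ and $\hat T=RT/\sqrt n$. Hence (1) says exactly that $q=q^\circ$. For ERM, $q^\circ$ is an approximation of $q$ (Lemma B.3).

We use four facts.

**(F1)** *The variables $v_{J_i}$, $\xi_i$ and $\hat\xi_i$ are $\mathcal F_i$-measurable. Given $\mathcal F_i$, $y_i$ is uniform modulo $1$.* Indeed, $y_i-w_i$ is $\mathcal F_i$-measurable.

**(F2)** *We have $v=\Xi Du$, where $u$ is uniform on $[-1/2,1/2)^d$ and independent of $Z$.* For ERM, take $\Xi=I$ and $u=w$. For GPTQ, take $\Xi=(I+\beta)^{-1}$ and $u_i=y_i+\xi_i-q_i=v_i/\tau_i+\xi_i$, and apply (F1) successively.

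**(F3)** *Given $(y_i,v_{J_i})$, the variable $\xi_i$ is $\|v_{J_i}\|/(\tau_i\sqrt{\nu_i})$ times a Student variable with $\nu_i$ degrees of freedom.* Indeed, row $i$ of $\beta$ is independent of $(y_i,v_{J_i})$. For GPTQ, this is because $q_1,\dots,q_{i-1}$ use only the earlier rows of $R$.

**(F4)** *We have $\mathbb E\|v_{J_i}\|^2\le e^{d/(n-d-1)}\rho_i^2$.* This is immediate for ERM. For GPTQ, it follows by induction from $\mathbb Ev_i^2=\tau_i^2/12+\mathbb E\|v_{J_i}\|^2/(\nu_i-2)$.

We also use two standard bounds (Vershynin, 2018, Theorems 4.4.5 and 4.6.1). A $d\times d$ matrix with independent entries that are standard Gaussian or zero has norm at most $C\sqrt d$ with probability at least $1-2e^{-d}$. An $n\times p$ standard Gaussian matrix $Z'$ satisfies, for $p\le b\le n$,
$$\mathbb P\big(\|Z'^\top Z'/n-I\|>C\sqrt{b/n}\big)\le2e^{-b}.\tag{2}$$
Together with scalar Bernstein bounds for $R_{ii}^2$ and $\Gamma_{ij}$, they show that
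$$\mathcal E=\Big\{\|\beta\|+\|Z^\top Z/n-I\|\le C\varepsilon,\quad \max_{i,j}|\Gamma_{ij}|\le\frac1{2L}\Big\}$$
has probability at least $1-Ce^{-cd}$. On $\mathcal E$, we have $\|\Xi-I\|\le C\varepsilon$.

## B Proof of Theorem 3.2

The theorem follows from the next two propositions, both stated under (A1)–(A3).

**Proposition B.1.** $H(Q\mid W)\le(1+o(1))\,n\mu_n^2$.

**Proposition B.2.** *Suppose $\mu_n\to\mu\in(0,\infty)$. Let $k=\lfloor tn\rfloor$ and $\kappa_t^2=\mu^2/\sqrt{1-t}$. If $K\to\infty$ slowly enough, then in probability*
$$\Lambda:=\frac1{n'}\sum_{l>k}z_l^\top Mz_l\to\kappa_t^2,\qquad 2\|M\|_F^2\to\kappa_t^2,\qquad \|M\|\to0.$$

**Proof of Theorem 3.2.** Let $I_k=I(x_{k+1};\mathcal O_k)=\mathrm{KL}(P_1\|P_0)$. By exchangeability, $I_k$ is nondecreasing in $k$. The chain rule gives
$$\sum_{k=0}^{n-1}I_k=H(Q\mid W),\qquad\text{hence}\qquad I_k\le\frac{H(Q\mid W)}{n-k}.\tag{3}$$
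Passing to subsequences, we may assume $\mu_n\to\mu\in[0,\infty]$. If $\mu=0$, Proposition B.1, (3) and Pinsker's inequality give the result. Suppose next that $0<\mu<\infty$. Then $I_{\lfloor tn\rfloor}$ is bounded for each $t<1$.

*Lower bound on $I_k$.* Choose $\delta_n\to0$ slowly, and replace $M$ by zero unless $\|M\|\le\delta_n$ and $\|M\|_F\le\kappa_t$. This changes $M$ with probability tending to zero. Since $\operatorname{tr}M=0$, for each fixed $\theta$,
$$\log\mathbb E_0[e^{\theta S}\mid\mathcal O_k]=-\tfrac12\log\det(I-2\theta M)=\theta^2\|M\|_F^2\,(1+O(\delta_n)).$$
By bounded convergence, $\mathbb E_0e^{\theta S}\to e^{\theta^2\kappa_t^2/2}$. Thus $S$ converges in law to $\mathcal N(0,\kappa_t^2)$ under $P_0$.

For $\theta,b>0$ and large $n$, the Donsker–Varadhan inequality gives
$$\theta\,\mathbb E_1(|S|-b)_+\le I_k+\log\big(1+2e^{C\theta^2-\theta b}\big).$$
Letting $b\to\infty$ and then $\theta\to\infty$ shows that $\lim_b\limsup_n\mathbb E_1(|S|-b)_+=0$. Each term in the average $\Lambda$ has the law of $S$ under $P_1$, so the same uniform integrability holds for $\Lambda$ by convexity. Therefore $\mathbb E_1S=\mathbb E\Lambda\to\kappa_t^2$.

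Define $dP_*=e^S\,dP_0/\mathbb E_0e^S$. Then
$$0\le\mathrm{KL}(P_1\|P_*)=I_k-\mathbb E_1S+\log\mathbb E_0e^S=I_k-\kappa_t^2/2+o(1).\tag{4}$$
Hence $\liminf_nI_{\lfloor tn\rfloor}\ge\kappa_t^2/2$ for every $t\in[0,1)$.

*Upper bound on $I_k$.* By (3) and Proposition B.1,
$$\limsup_n\int_0^1I_{\lfloor an\rfloor}\,da\le\mu^2=\int_0^1\frac{\kappa_a^2}{2}\,da.$$
Apply Fatou's lemma outside $[t,t+\delta]$ and monotonicity inside it. This gives
$$\delta\,\limsup_nI_{\lfloor tn\rfloor}\le\int_t^{t+\delta}\frac{\kappa_a^2}{2}\,da.$$
Letting $\delta\to0$, we obtain $I_{\lfloor tn\rfloor}\to\kappa_t^2/2$.

*Conclusion.* By (4) and Pinsker's inequality, $\|P_1-P_*\|_{TV}\to0$. Consequently
$$\int\min(\gamma\,dP_0,dP_1)=\mathbb E_0\min\Big(\gamma,\frac{e^S}{\mathbb E_0e^S}\Big)+o(1)\to\mathbb E\min\big(\gamma,e^{\kappa_t\mathsf N-\kappa_t^2/2}\big).$$
Thresholding $S$ is optimal against $P_*$, so it attains this limit.

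Finally, suppose $\mu=\infty$. Each row contributes $O(\varepsilon^3)=o(1)$ to $\mu_n^2$. For any $b>0$, we can therefore keep a subset of rows whose indicator tends to $b$. Discarding rows cannot decrease the MIS, so its upper limit is at most $G_\gamma((1-t)^{-1/4}b)$. This tends to $0$ as $b\to\infty$. ∎

**Proof of Proposition B.1.** Let $h$ be the binary entropy function, and let $F$ be the distribution function of $\xi_i$ given $(y_i,v_{J_i})$. By (F3), $F$ depends only on $v_{J_i}$.

The integer $q_i^\circ$ is determined by the indicators $\mathbf 1\{y_i+\xi_i\ge j+1/2\}$, $j\in\mathbb Z$. Its conditional entropy is therefore at most $\sum_jh(F(j+1/2-y_i))$. Averaging over $y_i$ modulo $1$ turns this sum into $\int h(F)$. With $F_\nu$ the Student distribution function, we get
$$H(q_i^\circ\mid y_i,v_{J_i})\le\frac{\mathbb E\|v_{J_i}\|}{\tau_i\sqrt{\nu_i}}\int h(F_{\nu_i}).$$
Student laws with $\nu\ge5$ have uniformly bounded fourth moments, so dominated convergence applies. Two integrations by parts then give
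$$\lim_{\nu\to\infty}\int h(F_\nu)=-2\int\Phi\log\Phi=2\int\frac{\varphi^2}{\Phi}=c_0.$$
By (F4), $H(q_i^\circ\mid y_i,v_{J_i})\le(1+o(1))c_0s_i$ uniformly in $i$. For GPTQ, $(y_i,v_{J_i})$ is a function of $(w,q_1,\dots,q_{i-1})$. The chain rule and subadditivity over rows conclude the proof.

For ERM, we must add $\sum_iH(q_i-q_i^\circ)$ for each row. By Lemma B.3 below, the average of $\mathbb E|q_i-q_i^\circ|$ over $i$ is at most $p=C\varepsilon^{7/6}$. Bounding entropy by cross-entropy with the law proportional to $p^{|j|}$ on $\mathbb Z$ gives
$$\frac1d\sum_iH(q_i-q_i^\circ)\le\log\frac{1+p}{1-p}+p\log\frac1p=o(\varepsilon).$$
This is negligible, since $\sum_is_i\asymp\varepsilon d$. ∎

**Proof of Proposition B.2.** Here $m\asymp\varepsilon^{-3}$ and $n'\asymp m\varepsilon d$. We first fix $K$. Throughout, $i$ ranges over $i>d/K$, so that $\rho_i^2\asymp d$ and $s_i'\asymp\varepsilon$. Put
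$$c_K=2\int_{-K}^K\frac{\varphi^2}{1-\Phi},\qquad V=c_K\sum_is_i'.$$
We prove the three statements with $\kappa_t^2$ replaced by $mV/n'$. This suffices, by a diagonal choice of $K$, because $\lim_K\limsup_n|mV/n'-\kappa_t^2|=0$. We write $\mathbb E_Z$ for expectation given $Z$.

*Step 1: Gaussian approximation.* Define $\Gamma'$ like $\Gamma$, using the records $l>k$, and set
$$g_i=\frac{\xi_i-\hat\xi_i}{s_i'},\qquad g_i'=\frac{(\Gamma'v)_i}{\tau_is_i'},\qquad g_i^*=\frac{(\Gamma'Du)_i}{\tau_is_i'}.$$
For $j\in J_i$, using $\langle Z_i^*,Z_i\rangle=\|Z_i^*\|^2$,
$$\mathbb E(\beta-\Gamma-\Gamma')_{ij}^2=\mathbb E\Big\|\frac{Z_i^*}{\|Z_i^*\|^2}-\frac{Z_i}n\Big\|^2=\frac1{\nu_i-2}-\frac1n\le\frac{Cd}{n^2}.$$
Thus $\mathbb E\|\beta-\Gamma-\Gamma'\|_F^2\le C\varepsilon^4d$. Also $\mathbb E\|\Gamma'\|_F^2\le\varepsilon^2d$.

The numerators of $g-g'$ and $g'-g^*$ are $(\beta-\Gamma-\Gamma')\Xi Du$ and $\Gamma'(\Xi-I)Du$. Integrating over $u$ by (F2) gives
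$$\sum_i\mathbb E\big[\mathbf 1_{\mathcal E}\big(|g_i-g_i^*|^2+|g_i'-g_i^*|^2\big)\big]\le C\varepsilon^2d.\tag{5}$$

Let $Z_i'$ consist of the last $n'$ entries of $Z_i$. Then
$$g_i^*=\frac{\|Z_i'\|}{\sqrt{n'}}\sum_{j\in J_i}\frac{\tau_j\mathsf N_j}{\rho_i}\,u_j,$$
where the $\mathsf N_j$ are i.i.d. standard normal functions of $Z$. In particular, $\mathbb E(g_i^*)^2=1$. Given $Z$, this is a sum of independent terms. Its variance tends to $1$ and its largest coefficient tends to $0$, in probability and uniformly in $i$. By Lindeberg's theorem and the second-moment bound, every continuous $f$ of at most linear growth satisfies
$$\max_i\mathbb E\,\big|\mathbb E_Zf(g_i^*)-\mathbb Ef(\mathsf N)\big|\to0.\tag{6}$$

*Step 2: Few weights contribute.* Let $a_i$ indicate that $y_i+\hat\xi_i$ is within $Ks_i'$ of a half-integer. Define $A_i^\circ$ like $A_i$, with $q^\circ$ in place of $q$. Then $|A_i|,|A_i^\circ|\le Ca_i$. On $\mathcal E$,
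$$\mathbb E[a_i\mid\mathcal F_i]\le C\varepsilon,\qquad \mathbb E_Z[a_ia_j]\le C\varepsilon^2\quad(i\ne j).\tag{7}$$
The first bound follows from (F1). For GPTQ, the second follows by successive conditioning.

For ERM, condition on all weights except $w_i,w_j$. The pair $(y_i+\hat\xi_i,\,y_j+\hat\xi_j)$ is an affine image of $(w_i,w_j)$, with unit diagonal and off-diagonal coefficients at most $1/2$ in absolute value. It therefore has a bounded density on a set of bounded diameter, which proves the second bound.

*Step 3: Conditional means for one row.* By (F1), given $\mathcal F_i$, the residual $y_i+\hat\xi_i-q_i^\circ$ is uniform on $[-1/2,1/2)-s_i'g_i$. The two terms defining $A_i^\circ$ have disjoint supports for large $n$. Direct integration gives, for $p=1,2$ and $|g_i|\le1/s_i'-K$,
$$\mathbb E[(A_i^\circ)^p\mid\mathcal F_i]=s_i'\Psi_p(g_i),$$
where
$$\Psi_1(g)=\int_{-g}^g\psi_K,\qquad \Psi_2(g)=\int_{-\infty}^g\psi_K^2+\int_{-\infty}^{-g}\psi_K^2.$$
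The functions $\Psi_p$ are bounded and Lipschitz, and the conditional moments are always $O(\varepsilon)$. Hence, for all $g_i$,
$$\big|\mathbb E[(A_i^\circ)^p\mid\mathcal F_i]-s_i'\Psi_p(g_i^*)\big|\le C\varepsilon\big(|g_i-g_i^*|+\varepsilon|g_i^*|\big).\tag{8}$$
Gaussian integration by parts and Fubini's theorem give $\mathbb E[\mathsf N\Psi_1(\mathsf N)]=\mathbb E\Psi_2(\mathsf N)=c_K$.

For ERM, we have $|A_i^p-(A_i^\circ)^p|\le Ca_i|q_i-q_i^\circ|$. By Cauchy–Schwarz, (5), (7) and Lemma B.3,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_ia_i|q_i-q_i^\circ|(1+|g_i'|)\Big]\le C(\varepsilon^{7/6}d)^{1/2}(\varepsilon d)^{1/2}=o(\varepsilon d).\tag{9}$$

Let $\bar v_i$ be $v/\rho_i$ with the entries outside $J_i$ set to zero, so that row $i$ of $X$ is $A_i\bar v_i$. The vector $\bar v_i$ is $\mathcal F_i$-measurable. On $\mathcal E$, (F2) gives, uniformly in $i$,
$$\|\bar v_i\|\le C,\qquad \mathbb E_Z\big|\|\bar v_i\|^2-1\big|\to0,\qquad \mathbb E_Z[\bar v_i\bar v_i^\top]\preceq\frac CdI.\tag{10}$$
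Since $g_i'$ is also $\mathcal F_i$-measurable, (5)–(10) and Cauchy–Schwarz yield
$$\mathbb E_Z\sum_iA_ig_i'=V+o_P(\varepsilon d),\qquad \mathbb E_Z\|X\|_F^2=V+o_P(\varepsilon d).\tag{11}$$

*Step 4: The limit of $\Lambda$.* Since $\tau_is_i'=\rho_i\sqrt{n'}/n$, we have
$$\Lambda=\frac1{n'}\sum_{r=1}^m\sum_iA_i^{(r)}g_i'^{(r)}.$$
The rows are i.i.d. given $Z$. By (5) and (7),
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\sum_iA_ig_i'\Big)^2\Big]\le Cd\sum_i\mathbb E[\mathbf 1_{\mathcal E}\,a_ig_i'^2]\le C\varepsilon d^2.$$
The conditional variance of $\Lambda$ is therefore $O_P(1/(m\varepsilon))=o_P(1)$. With (11), this gives $\Lambda=mV/n'+o_P(1)$.

*Step 5: The norms of $M$.* Fix $Z\in\mathcal E$. By (7), every $b\in\mathbb R^d$ satisfies $\mathbb E_Z(\sum_ia_i|b_i|)^2\le C\varepsilon^2d\|b\|^2$. Together with (10), this implies, for every matrix $F$,
$$\mathbb E_Z\|X\|_F^4\le C\varepsilon^2d^2,\qquad \mathbb E_Z\langle X,F\rangle^2\le C\varepsilon^2d\|F\|_F^2,\qquad \mathbb E_Z\|X^\top b\|^2\le C\varepsilon^2d\|b\|^2.$$
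Conditioning on $\mathcal F_i$ in row $i$, and using the last bound in (10), also gives
$$\mathbb E_Z\|Xb\|^2\le C\varepsilon\|b\|^2,\qquad \|\mathbb E_ZX\|_F^2\le C\varepsilon^2.$$

Let $Y=(X+X^\top)/\sqrt2$, so that $\sqrt2M=n'^{-1/2}\sum_rY^{(r)}$ and $\|Y\|_F^2=\|X\|_F^2+\operatorname{tr}X^2$. The trace vanishes for GPTQ. For ERM, $|X_{ij}|\le Ca_i/\sqrt d$, so its conditional mean is $O(\varepsilon^2d)$ by (7).

Replacing each $Y^{(r)}$ by its centered version $\tilde Y^{(r)}$ changes $M$ by a matrix of squared Frobenius norm
$$O(m^2\varepsilon^2/n)=O(n/d^2)=o(1).$$
Let $U=\sum_r\tilde Y^{(r)}$. By (11), $\mathbb E_Z\|U\|_F^2=mV+o_P(n')$. Expanding and using independence of the rows,
$$\operatorname{Var}_Z\|U\|_F^2\le m\,\mathbb E_Z\|\tilde Y\|_F^4+2m^2\,\mathbb E_Z\langle\tilde Y^{(1)},\tilde Y^{(2)}\rangle^2,$$
$$\mathbb E_Z\operatorname{tr}U^4\le m\,\mathbb E_Z\|\tilde Y\|_F^4+3m^2\operatorname{tr}\big[(\mathbb E_Z\tilde Y^2)^2\big].$$
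The preceding estimates give $\mathbb E_Z\tilde Y^2\preceq C\varepsilon^2d\,I$ and $\mathbb E_Z\|\tilde Y\|_F^2\le C\varepsilon d$. Both right-hand sides are thus at most
$$C(m\varepsilon^2d^2+m^2\varepsilon^3d^2)\le Cn'^2(1/m+\varepsilon)=o(n'^2).$$
The first bound gives $2\|M\|_F^2=mV/n'+o_P(1)$, and the second gives $\|M\|=o_P(1)$. ∎

**Lemma B.3.** *For ERM, $\mathbb E\|q-q^\circ\|^2\le C\varepsilon^{7/6}d$.*

**Proof.** Let $\operatorname{mar}(b)$ be the distance from $b$ to the half-integers. If an integer $j\ne\lfloor b\rceil$ satisfies $|b+\delta-j|\le1/2$, then $|\delta|\ge|j-\lfloor b\rceil|-1+\operatorname{mar}(b)$. Hence, for $0<\theta\le1/2$ and any integer $j$ with $|b+\delta-j|\le1/2$,
$$(j-\lfloor b\rceil)^2\le\mathbf 1\{\operatorname{mar}(b)\le\theta\}+\delta^2/\theta^2.\tag{12}$$
Put $\zeta=D^{-1}\beta Dq$. Optimality of $q$ in coordinate $i$ gives $|w_i+\xi_i-\zeta_i-q_i|\le1/2$. Comparison with the candidate $0$ gives $\|ZD(w-q)\|\le\|ZDw\|$. On $\mathcal E$, it follows that $\|\xi\|+\|\xi-\zeta\|\le C\varepsilon\sqrt d$.

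Apply (12) with $b=w_i$ and $\theta=\varepsilon^{2/3}$, both to $q_i$ and to $q_i^\circ$. A Chernoff bound on the number of small margins shows that the union $B$ of the supports of $q$ and $q^\circ$ has at most $p=C\varepsilon^{2/3}d$ elements, except with probability $Ce^{-c\varepsilon^{2/3}d}$.

Next apply (2) with a union bound over sets of that size. Outside an event of the same order of probability,
$$\|\beta_{BB}\|\le C\sqrt{p\log(ed/p)/n}\le C\varepsilon^{5/4}.$$
On the resulting good event, apply (12) for $i\in B$ with $b=w_i+\xi_i$ and $\theta=\varepsilon^{7/6}$. Since $\|\zeta_B\|\le C\varepsilon^{5/4}\|q\|$,
$$\|q-q^\circ\|^2\le\#\{i:\operatorname{mar}(w_i+\xi_i)\le\varepsilon^{7/6}\}+C\varepsilon^{1/6}\big(\|q^\circ\|^2+\|q-q^\circ\|^2\big).$$
The last term is absorbed on the left. By (F1), the count has mean $2\varepsilon^{7/6}d$. Given $\xi_i$, the integer $q_i^\circ$ has mean $\xi_i$ and variance at most $|\xi_i|$, so $\mathbb E\|q^\circ\|^2\le C\varepsilon d$. This proves the bound on the good event.

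The complement has probability at most $Ce^{-c\sqrt d}$. In all cases,
$$\|q-q^\circ\|^2\le C\big(d\operatorname{tr}(Z^\top Z)\operatorname{tr}((Z^\top Z)^{-1})+\|\xi\|^2\big).$$
The two traces are sums of $d$ variables with laws $\chi^2_n$ and $1/\chi^2_{n-d+1}$. The right-hand side therefore has a second moment polynomial in $d$. By Cauchy–Schwarz, the complement contributes $o(1)$. ∎

## C Proof of Theorem 4.1 and the regime $n\gg d^2$

For $\mathrm{GPTQ}_\sigma$, the variable $u_i=y_i+\xi_i-q_i$ is the sum of a uniform variable and an independent $\mathcal N(0,\sigma^2)$ variable. The $u_i$ are again i.i.d. and independent of $Z$, now with variance $\varsigma^2=1/12+\sigma^2$. We still have $v=\Xi Du$, which proves the statement on the expected loss. Fact (F3) remains valid, and so does (F4) with an extra factor $1+12\sigma^2$.

**Proof of part 3.** Given $(Z,w,q_1,\dots,q_{i-1})$, the integer $q_i$ is the rounding of a $\mathcal N(y_i+\xi_i,\sigma^2)$ variable. Compare it with the rounding of $\mathcal N(y_i,\sigma^2)$, whose law depends only on $(w,q_1,\dots,q_{i-1})$. Data processing, the chain rule and conditional independence of the rows give
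$$nI_0\le I(Z;Q\mid W)\le\frac m{2\sigma^2}\sum_i\mathbb E\xi_i^2\le Cm\varepsilon^2d.$$
Thus $I_0\le Cmd^2/n^2\to0$, and Pinsker's inequality concludes. ∎

**Proof of parts 1 and 2.** For a candidate $x=T^\top z$, put
$$\vartheta=D\Xi^\top z,\qquad \Theta=\frac{\|\vartheta\|^2}{\|Dz\|^2}-1,\qquad \hat\ell=\frac{\ell(Q,x)}{m\varsigma^2\|Dz\|^2}-1.$$
Given $(Z,z)$, the loss $\ell(Q,x)=\sum_r\langle u^{(r)},\vartheta\rangle^2$ is a sum of i.i.d. terms with mean $\varsigma^2\|\vartheta\|^2$. We first locate $\Theta$ under both hypotheses.

*Non-member.* We have $\|\vartheta\|^2-\|Dz_0\|^2=z_0^\top Fz_0$, with $F=\Xi D^2\Xi^\top-D^2$. Since $\Xi-I$ is strictly triangular, on $\mathcal E$,
$$0\le\operatorname{tr}F=\|(\Xi-I)D\|_F^2\le C\varepsilon^2d,\qquad \|F\|_F\le C\varepsilon\sqrt d=o(\varepsilon^2d).$$
Hence $\Theta=O_P(\varepsilon^2)$ and $\Theta\ge-o_P(\varepsilon^2)$.

*Member.* We have $z_1=R^\top\omega$, where $\omega$ is the first row of $\Omega$. It is distributed as the first $d$ coordinates of a uniform unit vector in $\mathbb R^n$. Set $p=\operatorname{diag}(R)\,\omega$. Then $\vartheta=Dp$ and $z_1=p+b$, where $b_j=\sum_{i>j}R_{ij}\omega_i$.

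Given $\omega$ and $\operatorname{diag}(R)$, the $b_j$ are independent centered Gaussians with variances $\sum_{i>j}\omega_i^2$. With probability tending to one, all these variances are at most $2\varepsilon^2$, and those with $j\le d/2$ are at least $\varepsilon^2/3$. Thus $\|Db\|^2\asymp\varepsilon^2d$ with probability tending to one, while $\langle Dp,Db\rangle=O_P(\varepsilon\sqrt d)$. Since
$$\|Dz_1\|^2-\|\vartheta\|^2=\|Db\|^2+2\langle Dp,Db\rangle,$$
we obtain $-C\varepsilon^2\le\Theta\le-c\varepsilon^2$ with probability tending to one.

In both cases, $\hat\ell=\Theta+O_P(m^{-1/2})$. If $n\ll d\sqrt m$, then $\sqrt m\,\varepsilon^2\to\infty$, and the test $\hat\ell\le-c\varepsilon^2/2$ proves part 1.

If $n\gg d\sqrt m$, then $\sqrt m\,\Theta\to0$ in probability under both hypotheses. Moreover, $\|\vartheta-Dz\|\le C\varepsilon\|z\|$ on $\mathcal E$, so $\max_j|\vartheta_j|/\|\vartheta\|\to0$ in probability. The terms $\langle u^{(r)},\vartheta\rangle^2/(\varsigma^2\|\vartheta\|^2)$ therefore have conditional mean $1$, variance $2+o_P(1)$ and bounded third moments.

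By the Berry–Esseen theorem, the conditional distribution function of $\sqrt{m/2}\,\hat\ell$ converges uniformly to $\Phi$ in probability, under both hypotheses. Since $z$ has the same law under both, part 2 follows. ∎

**The regime $n\gg d^2$.** The law of $\sqrt n\,\omega$ is within $O(d/n)$ of $\mathcal N(0,I_d)$ in total variation (Diaconis and Freedman, 1987). Given $R$, the law of $z_1=R^\top\omega$ is thus within $O(d/n)$ of $\mathcal N(0,R^\top R/n)$. By Pinsker's inequality, the latter is within
$$O_P(\|R^\top R/n-I\|_F)=O_P(d/\sqrt n)$$
of $\mathcal N(0,I_d)$. Both procedures use the data only through $R$, so $\mathrm{MIS}_{n,0}\to1$ for every $m$. ∎
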